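\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Short Proof of the Heidari--Anastasopoulos--Pradhan Bounds for the Multiple-Access Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the 2018 bounds of Heidari, Anastasopoulos and Pradhan on the reliability function of the two-user discrete memoryless multiple-access channel (MAC) with noiseless feedback and variable-length codes. As in their work, both users can influence the output, and the upper bounds concern finite relative-entropy constants. The converse has two steps. We stop the code as soon as the receiver is moderately confident, and bound the time saved by Bayes' rule and Jensen's inequality. We then repeat the shortened code and apply Fano's inequality at a fixed blocklength. The remainder depends only on the channel and the error probability. The argument avoids the entropy-drift lemma of the original proofs, which we show to be false. The lower bound is also proved, using Kramer's coding theorem.
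\end{abstract}

\section{Introduction}

The capacity of a discrete memoryless channel is the same with and without feedback \cite{Shannon}. Its reliability, however, improves when feedback is combined with a random decoding time. Burnashev \cite{Burnashev} found that the best error exponent at a rate $R$ below the capacity $C$ is
\[
E(R)=D\Big(1-\frac RC\Big),
\]
where $D$ is the largest relative entropy between two rows of the transition matrix. Yamamoto and Itoh \cite{YI} attained this exponent by alternating data and confirmation stages. Berlin, Nakibo\u{g}lu, Rimoldi and Telatar \cite{Berlin} simplified the converse. They split the transmission at the time when the posterior crosses a threshold, and used an entropy submartingale before that time and a binary hypothesis test after it.

For the multiple-access channel (MAC), feedback can enlarge the capacity region \cite{GW}. Kramer \cite{Kramer} described the region by multi-letter directed informations. Heidari, Anastasopoulos and Pradhan \cite{HAP} stated that, inside this region,
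\begin{equation}\label{eq:polar}
D_l\Big(1-\frac{\|R\|}{C(\theta_R)}\Big)\le E(R_1,R_2)\le D_u\Big(1-\frac{\|R\|}{C(\theta_R)}\Big).
\end{equation}
Here $C(\theta_R)$ is the distance from the origin to the capacity boundary in the direction of $R=(R_1,R_2)$, and $D_l,D_u$ are relative-entropy constants. Their main result, the converse \cite[Theorem~2 and Corollary~1]{HAP}, also contains a bound for each user separately. They give two proofs, modeled on \cite{Berlin} and on \cite{Burnashev}. Both bound the information gained in a single channel use by a point of Kramer's region, and this step fails (Example~\ref{ex:drift}). Their later paper \cite{HAP2} analyzes five entropy processes by a time-pruning technique. Its converse is expressed through variable-length directed information, and assumes a decoding time bounded by a polynomial in the message length. The refined bounds of \cite{HAP2} are not treated here.

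We prove the converse of \cite{HAP}, with Kramer's fixed-length quantities and for all decoding times of finite mean, from two short lemmas. The first says that if the relevant constant $D$ is finite, a code with small error probability $P_e$ can be stopped about $D^{-1}\log(1/P_e)$ channel uses earlier and still be reliable. The second says that a reliable variable-length code obeys the fixed-length capacity bounds. Applying the second lemma to the shortened code gives the theorem. No hypothesis test, partition of the messages or entropy process is needed.

The ingredients have the following sources. The threshold time, the estimate of its overshoot and the choice of threshold are from \cite{Berlin}. Revealing one user's message is from \cite{HAP}. Our first lemma follows the posterior probability of the wrong messages. The mean drift of its negative logarithm is the extrinsic Jensen--Shannon divergence of Naghshvar, Javidi and Wigger \cite{NJW} minus the mutual information. Yavas \cite{Yavas} has used a potential with this drift in a second-order point-to-point converse, which also recovers Burnashev's exponent. Our second lemma is Kramer's converse combined with a standard renewal argument. The contribution is to combine these ideas into a short and complete proof for the MAC.

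Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:lower} presents the lower bound. Section~\ref{sec:upper} proves the upper bound and does not depend on Section~\ref{sec:lower}. Section~\ref{sec:shape} derives \eqref{eq:polar}, and Section~\ref{sec:end} concludes.

\section{Problem Formulation and Definitions}\label{sec:def}

The MAC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$. Given the messages, the past and the current inputs $x=(x_1,x_2)$, the output has law $Q_x=Q(\cdot|x_1,x_2)$. Logarithms are to base $2$.

\begin{definition}
An $(M_1,M_2,N)$ variable-length code (VLC) consists of
\begin{itemize}
\item independent messages $W_1,W_2$, uniform on sets of sizes $M_1,M_2$;
\item encoders $X_{i,t}=f_{i,t}(W_i,Y^{t-1})$ for $i=1,2$ and $t\ge1$;
\item a stopping time $T\ge1$ of the output sequence, with $\EE[T]\le N<\infty$;
\item an estimate $\hat W=(\hat W_1,\hat W_2)$ of $W=(W_1,W_2)$, computed from $Y^T$.
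\end{itemize}
Put $M_3=M_1M_2$. The error probability, exponent and rates of the code are
\[
P_e=P(\hat W\ne W),\qquad E=\frac{\log(1/P_e)}{\EE[T]},\qquad R_i=\frac{\log M_i}{\EE[T]},\quad i=1,2,3.
\]
\end{definition}

\begin{definition}
For $R_1,R_2>0$, the reliability function $E(R_1,R_2)$ is the supremum of the numbers $E'$ with the following property. For every $\epsilon>0$ there are $(M_1,M_2,N)$-VLCs with $N$ arbitrarily large, $\log(1/P_e)\ge N(E'-\epsilon)$, and $\log M_i\ge N(R_i-\epsilon)$ for $i=1,2$.
\end{definition}

\subsection{The Feedback-Capacity Region}

Call a law of $(X_1^L,X_2^L,Y^L)$ \emph{admissible} if it has the form
\begin{equation}\label{eq:adm}
\prod_{t=1}^L P_{1,t}(x_{1,t}|x_1^{t-1},y^{t-1})\,P_{2,t}(x_{2,t}|x_2^{t-1},y^{t-1})\,Q(y_t|x_{1,t},x_{2,t}).
\end{equation}
Its normalized directed informations are
\[
I_L^1=\frac1L\sum_{t=1}^L I(X_1^t;Y_t|X_2^t,Y^{t-1}),\qquad
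I_L^3=\frac1L\sum_{t=1}^L I(X_1^t,X_2^t;Y_t|Y^{t-1}),
\]
and $I_L^2$, which is $I_L^1$ with the users exchanged. We always write $R_3=R_1+R_2$. Kramer's region $\mathcal C$ is the closure of the set of rate pairs with $R_i\le I_L^i$, $i=1,2,3$, for some $L$ and some admissible law. For a probability vector $\lambda=(\lambda_1,\lambda_2,\lambda_3)$, let
\[
C_\lambda=\sup\sum_{i=1}^3\lambda_iI_L^i,
\]
with the supremum over all $L$ and all admissible laws. When $\lambda$ is the unit vector $\mathbf e_j$ we write $C_j$. Since $I_L^i\ge0$,
\begin{equation}\label{eq:corner}
C_\lambda\ge\lambda_jC_j,\qquad j=1,2,3.
\end{equation}
As in \cite[Appendix~D]{HAP}, we assume throughout that every $C_\lambda$ is positive. This excludes only channels on which one user has no influence. Then $C_\lambda\ge c:=\frac13\min_jC_j>0$, and we define
\[
\rho=\rho(R_1,R_2)=\max_\lambda\frac{\sum_i\lambda_iR_i}{C_\lambda}.
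\]

The following coding theorem is used only for the lower bound.

\begin{fact}[Kramer \cite{Kramer}]\label{fact:K}
Let $r_1,r_2>0$ and $r_3=r_1+r_2$. Suppose that some admissible law has $r_i<I_L^i$ for $i=1,2,3$. Then there are feedback codes of fixed length $n$, with $\log M_i\ge nr_i$, whose average error probability tends to $0$ as $n\to\infty$.
\end{fact}

\subsection{Notational Conventions}

Let $q$ be the smallest positive entry of $Q$, and let $\KL$ denote relative entropy. For input pairs $x,z$, put
\[
d_1(x,z)=\KL(Q_x\|Q_{(z_1,x_2)}),\quad
d_2(x,z)=\KL(Q_x\|Q_{(x_1,z_2)}),\quad
d_3(x,z)=\KL(Q_x\|Q_z).
\]
The constants of \cite{HAP} are
\[
D_j=\max_{x,z}d_j(x,z),\qquad D_u=\max_jD_j=D_3,\qquad
D_l=\sup_{P_{XZ}}\min_j\EE[d_j(X,Z)],
\]
where $P_{XZ}$ ranges over all laws on $(\mathcal X_1\times\mathcal X_2)^2$. Each $D_j$ is positive, because $D_j=0$ would force $C_j=0$.

\section{A Lower Bound for the Reliability Function}\label{sec:lower}

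We use the adaptation in \cite{HAP} of the Yamamoto--Itoh scheme. Transmission proceeds in rounds of $n_1+n_2$ channel uses. For now the terminals share randomness, drawn afresh in each round. It is removed in the proof.

\paragraph*{Stage 1}
Each transmitter adds an independent uniform shift to its message, modulo $M_i$. The shifted messages are sent with a code of length $n_1$ from Fact~\ref{fact:K}. The receiver decodes and subtracts the shifts. Through the feedback, each transmitter learns whether its own message was recovered. (The shifts are included because Fact~\ref{fact:K} controls only the average error probability.)

\paragraph*{Stage 2}
The terminals draw $n_2$ independent quadruples $(X_1,X_2,Z_1,Z_2)$ from a law $P_{XZ}$. Transmitter $i$ sends the symbols $X_i$ if its message was recovered, and the symbols $Z_i$ otherwise. Given the quadruples, let $G_0,G_1,G_2,G_3$ be the output laws of this stage when, respectively, neither message, only the first, only the second, or both are wrong.

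\paragraph*{Decoding}
The receiver accepts its estimate and stops if the output $y$ of Stage~2 satisfies
\begin{equation}\label{eq:test}
G_0(y)\ge2^{n_2\kappa}G_j(y),\qquad j=1,2,3,
\end{equation}
where $\kappa$ is a parameter. Otherwise a new round begins.

\begin{theorem}[{\cite[Theorem~1]{HAP}}]\label{thm:lower}
If $R_1,R_2>0$ and $\rho<1$, then $E(R_1,R_2)\ge D_l(1-\rho)$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{An Upper Bound for the Reliability Function}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a function $\delta$ with values in $[0,\infty]$, depending only on the channel, such that
\[
\delta(P_e)=O\Big(\frac{\log\log(1/P_e)}{\log(1/P_e)}\Big)\qquad\text{as }P_e\to0,
\]
and the following holds. Let $j\in\{1,2,3\}$ and $D_j<\infty$. Every VLC with $M_j\ge2$ has $P_e>0$ and satisfies, for every $\lambda$,
\begin{equation}\label{eq:a}
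E\le D_j\Big(1-\frac{\lambda_jR_j}{C_\lambda}\Big)+\delta(P_e).
\end{equation}
If $j=3$, it also satisfies, for every $\lambda$,
\begin{equation}\label{eq:b}
E\le D_u\Big(1-\frac{\sum_i\lambda_iR_i}{C_\lambda}\Big)+\delta(P_e).
\end{equation}
\end{theorem}

Minimizing \eqref{eq:a} over $j$ and $\lambda$ gives \cite[Theorem~2]{HAP}, and minimizing \eqref{eq:b} over $\lambda$ gives \cite[Corollary~1]{HAP}. An infinite $D_j$ places no bound on the exponent. The condition $M_j\ge2$ says that $R_j>0$, and is implicit in \cite{HAP}. The remainder there is required to vanish only in an iterated limit in which $M_1M_2\to\infty$ first. Ours vanishes uniformly in the message sizes.

\begin{corollary}\label{cor}
If $R_1,R_2>0$ and $\rho<1$, then
\[
E(R_1,R_2)\le\min\Big\{D_1\Big(1-\frac{R_1}{C_1}\Big),\ D_2\Big(1-\frac{R_2}{C_2}\Big),\ D_u(1-\rho)\Big\}.
\]
\end{corollary}

\subsection{Proof of the Upper Bound}

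Call a code \emph{$D$-bounded} if, after every output history, any two message pairs produce input pairs $x,z$ with $\KL(Q_x\|Q_z)\le D$. Every code is $D_3$-bounded. A code with $M_2=1$ is $D_1$-bounded, since the history then determines the second input.

\begin{lem}[Stopping early]\label{lem:stop}
Let $0<\epsilon\le\frac12$ and $D<\infty$. A $D$-bounded VLC with $M_3\ge2$ has $P_e>0$. It can be decoded with error probability at most $P_e+\epsilon$ at a stopping time $\tau$ such that $1\le\tau\le T$ and
\[
D\,\EE[T-\tau]\ge\log\frac{q\epsilon}{2P_e}.
\]
\end{lem}

\begin{IEEEproof}
Let $\pi_t(w)=P(W=w|Y^t)$. Let $\tau$ be the first time $t$ at which $t=T$ or $\max_w\pi_t(w)>1-\epsilon$. Then $\tau\ge1$, because $\pi_0\le\frac12$. Output the most likely message pair if $\tau<T$, and output $\hat W$ otherwise. The error probability is at most $\epsilon+P_e$.

Consider the posterior probability of the wrong messages,
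\[
U_t=1-\pi_t(W).
\]
Since $D<\infty$, after any history all message pairs give the next output the same support. Thus no pair is ever ruled out, and $U_t>0$.

Fix values $W=w$ and $Y^t=y^t$. Let $\mu$ be the law of $Y_{t+1}$ given $y^t$, and let $a$ and $b$ be its laws given in addition $W=w$ and $W\ne w$, respectively. On their common support, all three take values in $[q,1]$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{U_{t+1}}{U_t}=\frac{b(Y_{t+1})}{\mu(Y_{t+1})}\in[q,1/q].
\end{equation}
As $b$ is a mixture of the output laws of the other message pairs, convexity gives $\KL(a\|b)\le D$. Hence
\[
\EE\Big[\log\frac{U_t}{U_{t+1}}\,\Big|\,w,y^t\Big]=\KL(a\|b)-\KL(a\|\mu)\le D.
\]
The event $\{\tau\le t<T\}$ is determined by $Y^t$, so
\begin{equation}\label{eq:sum}
\EE\Big[\log\frac{U_\tau}{U_T}\Big]
=\sum_{t\ge0}\EE\Big[1\{\tau\le t<T\}\log\frac{U_t}{U_{t+1}}\Big]\le D\,\EE[T-\tau].
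\end{equation}
The sum and expectation can be exchanged by \eqref{eq:bayes} and $\EE[T]<\infty$.

It remains to bound the two endpoints. By \eqref{eq:bayes} and the definition of $\tau$, we have $U_\tau\ge qU_{\tau-1}\ge q\epsilon$. Also
\[
U_T\le1\{\hat W\ne W\}+\big(1-\pi_T(\hat W)\big),
\]
and each term on the right has mean $P_e$. Therefore $P_e>0$, and Jensen's inequality gives $\EE[\log U_T]\le\log(2P_e)$. Substituting both bounds in \eqref{eq:sum} proves the lemma.
\end{IEEEproof}

\begin{lem}[Repeating the code]\label{lem:repeat}
Every VLC satisfies, for every $\lambda$,
\[
(1-P_e)\sum_i\lambda_i\log M_i-1\le C_\lambda\,\EE[T].
\]
\end{lem}

\begin{IEEEproof}
Run the code $k$ times in succession with independent messages, and send fixed symbols afterwards. This is possible because both transmitters see when a run ends. Let $V_1,V_2$ be the two users' lists of $k$ messages, and let $V_3=(V_1,V_2)$. Fix $n>\EE[T]$ and observe the first $L=\lceil kn\rceil$ outputs.

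The lengths of the runs are independent copies of $T$. By the law of large numbers, all runs end by time $L$ with probability $1-o(1)$ as $k\to\infty$. Thus each of the $k$ message pairs can be estimated from $Y^L$ with error probability at most $P_e+o(1)$. Fano's inequality for each entry of $V_i$, with subadditivity of conditional entropy, gives
\begin{equation}\label{eq:fano}
I(V_i;Y^L)\ge k\big[(1-P_e-o(1))\log M_i-1\big],\qquad i=1,2,3.
\end{equation}

The law of $(X_1^L,X_2^L,Y^L)$ is admissible. Indeed, write $X_{i,t}=g_{i,t}(V_i,Y^{t-1})$. Since $V_1$ and $V_2$ are independent, this law is
\[
\prod_{i=1}^2P\big(g_{i,t}(V_i,y^{t-1})=x_{i,t}\text{ for all }t\le L\big)\ \prod_{t=1}^LQ(y_t|x_{1,t},x_{2,t}),
\]
and the chain rule on the first two factors gives \eqref{eq:adm}. Moreover,
\begin{align}
I(V_1;Y^L)\le I(V_1;Y^L|V_2)
&=\sum_{t=1}^L\big[H(Y_t|V_2,Y^{t-1})-H(Y_t|V_3,Y^{t-1})\big]\nonumber\\
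&\le\sum_{t=1}^L\big[H(Y_t|X_2^t,Y^{t-1})-H(Y_t|X_1^t,X_2^t,Y^{t-1})\big]=LI_L^1.\label{eq:dir}
\end{align}
The first inequality uses independence. The second holds because $(V_2,Y^{t-1})$ determines $X_2^t$, and both subtracted entropies equal $H(Y_t|X_{1,t},X_{2,t})$. In the same way, $I(V_2;Y^L)\le LI_L^2$ and $I(V_3;Y^L)=LI_L^3$. Hence $\sum_i\lambda_iI(V_i;Y^L)\le LC_\lambda$. Insert \eqref{eq:fano}, divide by $k$, and let $k\to\infty$ and then $n\downarrow\EE[T]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}]
Apply Lemma~\ref{lem:repeat} to the shortened code of Lemma~\ref{lem:stop}, and add the bounds on $\EE[\tau]$ and $\EE[T-\tau]$. For a $D$-bounded code with $M_3\ge2$ and $0<D<\infty$, this gives
\begin{equation}\label{eq:main}
\EE[T]\ge\frac{(1-P_e-\epsilon)\sum_i\lambda_i\log M_i-1}{C_\lambda}+\frac1D\log\frac{q\epsilon}{2P_e}.
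\end{equation}
In the case $j=3$, \eqref{eq:main} therefore holds with $D=D_3$ and any $\lambda$.

In the case $j=1$, fix a value of $W_2$ and keep only the estimate $\hat W_1$. The result is a code with $M_2=1$, so it satisfies \eqref{eq:main} with $(D,\lambda)=(D_1,\mathbf e_1)$. The right side of \eqref{eq:main} is convex and decreasing in $P_e$. Averaging over $W_2$ thus gives the same inequality for the original code. The case $j=2$ is symmetric.

It remains to choose $\epsilon$. Let $\bar D$ be the largest finite one of $D_1,D_2,D_3$, and put
\[
\ell=\log\frac1{P_e},\qquad \epsilon=\frac1\ell,\qquad \eta=\frac{\log(2\ell/q)+\bar D/c}{\ell}.
\]
For all small $P_e$ we have $\ell\ge2$ and $\eta<1$; when this fails, set $\delta(P_e)=\infty$. Otherwise $P_e+\epsilon\le2/\ell\le\eta$ and $\log\frac{q\epsilon}{2P_e}-D/C_\lambda\ge(1-\eta)\ell$. So \eqref{eq:main} implies
\begin{equation}\label{eq:clean}
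\frac{\sum_i\lambda_i\log M_i}{C_\lambda}+\frac{\log(1/P_e)}{D}\le\frac{\EE[T]}{1-\eta}.
\end{equation}
Multiply by $D/\EE[T]$ and set $\delta(P_e)=\bar D\eta/(1-\eta)$. The choice $(D_3,\lambda)$ gives \eqref{eq:b}. The choice $(D_j,\mathbf e_j)$ gives $E\le D_j(1-R_j/C_j)+\delta(P_e)$, which implies \eqref{eq:a} by \eqref{eq:corner}.

For the corollary, take codes that achieve a positive exponent as $N\to\infty$. Then $P_e\to0$, so $\eta\to0$. Divide \eqref{eq:clean} by $N\ge\EE[T]$ and pass to the limit. This gives each finite term of the minimum.
\end{IEEEproof}

\begin{remark}
The remainder in \cite{HAP} may depend on $M_1M_2$. With that freedom, the value $\infty$ above can be replaced by $\ell+(\bar D/c)\log(M_1M_2)$, for which the bounds are trivial since $T\ge1$.
\end{remark}

\subsection{Comparison with the Earlier Proofs}

For the interval from $\tau$ to $T$, the proof in \cite{Berlin} bounds a stopped relative entropy, deduces an error bound for sequential binary tests, and builds a suitable test by partitioning the messages in two cases. Lemmas~1--3 of \cite{HAP} follow that route. In Lemma~\ref{lem:stop}, the true message is compared with all the others at once, so no test has to be built.

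For the interval before $\tau$, the earlier proofs bound the entropy drift at each channel use. In particular, \cite[Lemma~4]{HAP} implies that $I(W;Y_{t+1}|Y^t=y^t)\le C_3$ after every possible history. This is false, because the messages can be dependent given the outputs.

\begin{example}\label{ex:drift}
Let $\mathcal X_1=\mathcal X_2=\{0,\dots,7\}$. Let $Y=X_1$ if $X_1=X_2$, and let $Y$ be an erasure otherwise. Given either input, the output takes two values, so $I_L^1,I_L^2\le1$. Any admissible law is generated by deterministic encoders acting on independent random variables $V_1,V_2$. By the computation in \eqref{eq:dir},
\[
LI_L^3=I(V_2;Y^L)+I(V_1;Y^L|V_2)\le L(I_L^2+I_L^1).
\]
Hence $C_3\le2$.

Now let each user send a three-bit message, one bit at a time, with the symbols $0$ and $1$. With probability $1/8$ all three outputs are erased. Given this history, $W_1$ is still uniform and $W_2$ is its bitwise complement. Both users can then send $W_1$, so the fourth output carries $3>C_3$ bits.

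The failure persists with finite $D_j$. Replace the output by a uniform symbol with small probability. Then $I_L^1,I_L^2\le1$ by data processing, while the fourth output still carries nearly $3$ bits by continuity.
\end{example}

Lemma~\ref{lem:repeat} is unaffected by such histories. Each run starts with independent messages, so the time spent creating dependence is counted in its length.

\section{The Shape of the Lower and Upper Bounds}\label{sec:shape}

Every point of $\mathcal C$ has $\rho\le1$, by the definition of $C_\lambda$. Conversely, the first step of the Appendix shows that positive rate pairs with $\rho<1$ lie in $\mathcal C$. Since $\rho$ is positively homogeneous, it follows that
\[
\rho(R_1,R_2)=\frac{\|R\|}{C(\theta_R)},\qquad R_1,R_2>0.
\]
Thus Theorem~\ref{thm:lower} and Corollary~\ref{cor} give \eqref{eq:polar} for all positive rate pairs with $\|R\|<C(\theta_R)$. The bounds agree whenever $D_l=D_u$, as in the following example from \cite{HAP}.

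\begin{example}
Let $Y=X_1+X_2+S$ modulo $m\ge3$. The independent noise $S$ takes each nonzero value with probability $p$, where $0<p<1/(m-1)$ and $p\ne1/m$. Any two distinct output laws have relative entropy $(1-mp)\log\frac{1-(m-1)p}{p}$. The choice $x=(0,0)$, $z=(1,1)$ attains this value in all three $d_j(x,z)$. Hence $D_l=D_u$.
\end{example}

\section{Conclusion}\label{sec:end}

The upper bound of \cite{HAP} follows by stopping a code early and repeating the shortened code. The first step produces the relative-entropy constant, and the second produces Kramer's fixed-length region. For finite constants, the argument gives the non-asymptotic inequality \eqref{eq:main} for every decoding time of finite mean. It does not close the gap between $D_l$ and $D_u$ for a general MAC.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}

\begin{IEEEproof}
Fix $\beta\in(\rho,1)$ and $\kappa<D_l$. Choose $P_{XZ}$ with $\EE[d_j(X,Z)]>\kappa$ for all $j$. Let $n_1=\lceil\beta n\rceil$ and $n_2=n-n_1$.

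\emph{The data code.} Let $K\subset\mathbb R^3$ be the closure of the set of vectors that are coordinatewise at most $(I_L^1,I_L^2,I_L^3)$ for some admissible law. Concatenating independent admissible blocks gives an admissible law and adds the quantities $LI_L^i$. So $K$ is convex. It is also closed under decreasing a coordinate, so the separating hyperplane theorem gives
\[
K=\Big\{r:\ \sum_i\lambda_ir_i\le C_\lambda\text{ for all }\lambda\Big\}.
\]
Thus $(R_1,R_2,R_3)/\rho\in K$, and some admissible law has $R_i/\beta<I_L^i$ for all $i$. Fact~\ref{fact:K} supplies codes of length $n_1$ with $\log M_i\ge nR_i$ and error probability $o(1)$.

\emph{One round.} If the estimate is wrong, the output of Stage~2 has law $G_j$ for some $j\ge1$. Summing \eqref{eq:test} over the accepted outputs shows that the estimate is then accepted with probability at most $2^{-n_2\kappa}$.

If the estimate is correct, each $\log(G_0/G_j)$ is a sum of $n_2$ independent, identically distributed terms. These take values in $[\log q,\infty]$ and have mean $\EE[d_j(X,Z)]>\kappa$. By the law of large numbers, \eqref{eq:test} holds with probability $1-o(1)$. Hence the probability $s$ that a round ends in acceptance tends to $1$.

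\emph{The whole code.} The shifted message pairs of different rounds are independent and uniform. The outcomes of the rounds are therefore independent and identically distributed. Averaged over the shared randomness,
\[
\EE[T-n]=n(1/s-1)=o(n),\qquad P_e\le2^{-n_2\kappa}/s.
\]
Since $T-n\ge0$, Markov's inequality gives one realization of the shared randomness for which both quantities are at most three times these bounds. Fixing it yields a deterministic VLC with $\EE[T]=n+o(n)$, $\log M_i\ge nR_i$ and $\log(1/P_e)\ge n(1-\beta)\kappa-O(1)$. Therefore $E(R_1,R_2)\ge(1-\beta)\kappa$. Let $\beta\downarrow\rho$ and $\kappa\uparrow D_l$.
\end{IEEEproof}

\end{document}
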